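\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Threshold of large-degree random hypergraph-product codes with noisy syndrome measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the threshold of finite-rate hypergraph-product codes under phenomenological noise, in the limit of large but bounded generator weight. The codes are built from one uniformly random biregular graph and have length $N$ and design rate $R$. In each round the qubits suffer independent $X$ and $Z$ errors with probability $p$, and each generator is measured once, with the outcome flipped with probability $q$, where $0<p,q<1/2$. The limiting threshold is the curve $h(p)=\frac12(1-R)[1-h(q)]$, with $h$ the binary entropy. At any point below this curve, for all sufficiently large fixed degrees and almost all graphs, a single-shot minimum-energy decoder fails with probability $e^{-\Omega(\sqrt N)}$ per round. At any point above it, under the same conditions, every decoder fails after a bounded number of rounds, even with the whole measurement record and a final perfect measurement. For $p=q$ and $R=1/25$ the limiting threshold is $5.92\%$. The decoder is not efficient, and we do not estimate the required degree.
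\end{abstract}

\maketitle

\section{Introduction}

Quantum low-density parity-check (LDPC) codes of finite rate can protect a long computation with a constant overhead per logical qubit, provided the noise is below a threshold~\cite{Gottesman}. Hypergraph products~\cite{TZ} of random sparse matrices are the standard examples. Their thresholds are known to be positive, but there is a wide gap between the rigorous bounds and the values seen in simulations.

Kovalev, Prabhakar, Dumer, and Pryadko~\cite{KPDP} examined products of $(3,4)$-regular Gallager codes, of rate $1/25$, with perfect syndrome measurements. They found a threshold near $7\%$ numerically, against a rigorous bound of $0.7\%$. A memory, however, must work with faulty measurements. In the phenomenological model of such faults~\cite{DKLP}, cluster counting again gives a positive threshold, with a lower bound that decays as the inverse square of the generator weight~\cite{KP,DKP}. For products of expanders, errors can even be corrected from one round of measurements at a time~\cite{LTZ,FGL}, which is called single-shot correction~\cite{Bombin}. Simulations of a practical decoder give a threshold near $3\%$~\cite{GGKL}. These results leave open how much noise the codes can tolerate, and how much is lost by ignoring the earlier measurements.

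In this work we answer both questions in the limit of large degree, taken after the limit of large length. For products of a random biregular graph with itself, with data error rate $p$ and measurement error rate $q$, the threshold tends to the curve
\begin{equation}\label{eq:curve}
h(p)=\tfrac12(1-R)\,[1-h(q)].
\end{equation}
Below the curve, a decoder that uses only the current round preserves the encoded state for a time exponential in $\sqrt N$. Above it, no decoder preserves the state beyond a bounded time. For $p=q$, Eq.~(\ref{eq:curve}) gives $5.92\%$ at $R=1/25$ and $6.15\%$ as $R\to0$. The numerical estimate of the optimal threshold of the toric code in the same model is $3.3\%$~\cite{Ohno}.

Equation (\ref{eq:curve}) balances the entropy that errors produce in one round against the information that the measurements can return. A similar count underlies the bounds for data-syndrome codes~\cite{ALB}. By itself it proves neither half of our result. A product code contains too little randomness for a random-coding argument, and it has light stabilizers and a sublinear distance. In the other direction, a decoder need not learn in which round an error occurred, so it need not remove all of the entropy produced.

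With perfect measurements, other families of bounded weight were recently shown to approach the hashing bound~\cite{MSTW} and the erasure capacity~\cite{MSTW,PSZ}. Reference~\cite{PSZ} also treats tensor products of classical codes on the erasure channel. We are not aware of earlier matching bounds for a finite-rate LDPC family with noisy measurements.

Our main tool is an entropy bound for a sparse random matrix acting on binary vectors of arbitrary length. It combines a cavity argument~\cite{ASS} and the decorrelation obtained by revealing variables~\cite{Montanari} with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT}. That theorem was first applied to capacity questions, for Reed--Muller codes, in Ref.~\cite{ASSV}. The bound involves a minimum over all subspaces, which we evaluate by using Reed--Muller codes as auxiliary test codes.

Section~\ref{sec:background} defines the codes and the noise, and states the results we quote. Section~\ref{sec:bounds} gives the main theorem and the steps leading to it, and Sec.~\ref{sec:conclusion} discusses its limitations. The longer proofs are in the Appendices.

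\section{Background}\label{sec:background}

\subsection{Hypergraph-product codes}

Fix a rational $\alpha\in(0,1)$, and take integers $m$, $n$, $\ell=\alpha m$, and $r=\alpha n$. Let $\cH$ be a uniformly random $r\times n$ binary matrix with column weight $\ell$ and row weight $m$. The qubits of the product code are the entries of an $n\times n$ and an $r\times r$ matrix, so that $N=n^2+r^2$. An $X$ error is a pair $\mathbf e=(A,B)$ of such binary matrices. Its syndrome is
\begin{equation}
\sigma(\mathbf e)=\cH A+B\cH\in\F^{r\times n}.
\end{equation}
The \emph{trivial} errors, or stabilizers, are the pairs $(M\cH,\cH M)$ with $M\in\F^{n\times r}$. Errors that differ by a trivial one are \emph{equivalent}. Transposing $A$ and $B$ maps the problem for $Z$ errors onto that for $X$ errors, so we consider only the latter.

There are $rn=\rho N$ generators of each type, of weight $\ell+m$. The rate is at least the design rate $R$, where
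\begin{equation}
\rho=\frac{\alpha}{1+\alpha^2},\qquad R=1-2\rho=\frac{(1-\alpha)^2}{1+\alpha^2}.
\end{equation}
The degrees $(\ell,m)=(3j,4j)$ give $R=1/25$.

We say that a property holds \emph{for large $m$, w.h.p.}, if for every sufficiently large fixed $m$ its probability over $\cH$ tends to one as $n\to\infty$. It suffices to prove such statements in the configuration model, where a uniform matching joins the sockets of the rows to those of the columns. Indeed, this model gives a simple graph with probability bounded away from zero~\cite{Wormald}. Unless indicated, constants do not depend on $m$ or $n$. The weight of a word $x$ is $|x|$, and we identify a word with its support.

\subsection{Noise model and decoders}

A memory experiment has $T$ rounds. In round $t$ the qubits acquire an error $\mathbf e_t$ with independent entries of mean $p$. The syndrome is then measured with an error $\mathbf f_t$ whose entries are independent with mean $q$. Without corrections the accumulated error and the outcome are
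\begin{equation}
\mathbf x_t=\mathbf e_1+\dots+\mathbf e_t,\qquad \mathbf y_t=\sigma(\mathbf x_t)+\mathbf f_t .
\end{equation}
After round $T$ the syndrome is measured once more, exactly. A decoder may apply a correction after each measurement, based on all outcomes so far. It succeeds if the sum of all errors and corrections is trivial.

Put $\lambda_p=\ln[(1-p)/p]$, and define $\lambda_q$ likewise. The \emph{single-shot decoder} responds to the current outcome $\mathbf y$ by applying $\hat{\mathbf e}$, where $(\hat{\mathbf e},\hat{\mathbf f})$ minimizes the energy
\begin{equation}
\lambda_p|\hat{\mathbf e}|+\lambda_q|\hat{\mathbf f}|\quad\text{subject to}\quad\sigma(\hat{\mathbf e})+\hat{\mathbf f}=\mathbf y.
\end{equation}
After the exact measurement it applies a minimum-weight correction. Ties are broken by any fixed rule.

\subsection{Entropy, subspaces, and Reed--Muller codes}

Entropy $H$ and mutual information $I$ are in bits, and all random variables take finitely many values. For a subspace $V\subseteq\F^d$, we write $X\bmod V$ for the coset of $X$. Suppose the coordinates of $X$, each with its own side information, are independent and have conditional entropy $h_1$. Conditioning on the coordinates outside an information set of $V^\perp$ gives
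\begin{equation}\label{eq:infoset}
H(X\bmod V\mid Y)\ge h_1\codim V,
\end{equation}
where $Y$ is the side information.

We quote three results.

(i) The Ruzsa distance is $d[X;X']=H(X+X')-\frac12H(X)-\frac12H(X')$, evaluated on independent copies. By Theorem 1.8 of Ref.~\cite{GGMT}, for any $\F^d$-valued $X,X'$ there is a subspace $V$ with $d[X;U_V]\le6\,d[X;X']$, where $U_V$ is uniform on $V$. Let $Z,Z'$ be possibly dependent and $W=Z+Z'$. By Lemma A.2 of the same paper, the mean distance between the laws of $Z$ and $Z'$ given $W$ is at most
\[
K=3I(Z;Z')+2H(W)-H(Z)-H(Z').
\]
Now $2d[X;U_V]$ is the sum of the nonnegative terms $H(X\bmod V)$ and $\dim V-H(X\mid X\bmod V)$. Hence there is a subspace $V$, determined by the conditional laws given $W$, such that
\begin{equation}\label{eq:pfr}
H(Z\bmod V\mid W)\le12K,\qquad H(Z\mid W)\ge\E\dim V-12K.
\end{equation}

(ii) A nonzero binary linear code of length $2^j$ that is invariant under the affine group of $\F^j$ is a Reed--Muller code~\cite{Delsarte}. On a binary memoryless symmetric channel, Reed--Muller codes of growing length and of limiting rate below capacity have vanishing bit error probability~\cite{RP}.

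(iii) If every $j$-dimensional subcode of a linear code has support of size at least $\lambda j$, for all $j$ and an integer $\lambda$, then the code has $\lambda$ disjoint information sets. This is the base-packing theorem of Edmonds~\cite{Edmonds}.

\section{Analytical bounds}\label{sec:bounds}

The following theorem locates the threshold.

\begin{theorem}\label{th:main}
Fix a rational $\alpha\in(0,1)$ and $p,q\in(0,1/2)$.

(a) Suppose $h(p)<\rho[1-h(q)]$. For large $m$ there is $c_m>0$ such that, w.h.p., for every $T$ the single-shot decoder fails with probability at most $(T+1)e^{-c_m\sqrt N}$.

(b) Suppose $h(p)>\rho[1-h(q)]$. There are $T_0$ and $c>0$ such that for large $m$, w.h.p., every decoder succeeds with probability at most $e^{-cN}$ for every $T\ge T_0$.
\end{theorem}

A decoder can add measurement noise of its own. Part (a) therefore also gives successful decoding with perfect measurements whenever $R<1-2h(p)$.

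\subsection{Entropy of a noisy syndrome}

We regard each column of the syndrome as one symbol. This turns the product code into a sparse linear system whose symbols have length of order $n$, so we need an estimate that is uniform in the symbol length.

Let $\cM$ be $\cH$ or $\cH^T$, with $u$ columns (inputs) and $v$ rows (outputs). Given $\cM$, take $u$ copies $(X_a,Y_a)$ of a pair $(X,Y)$ and $v$ copies $(\Xi_i,Y_i')$ of a pair $(\Xi,Y')$, all independent. Here $X,\Xi\in\F^d$, and $Y,Y'$ are side information. The outputs are
\[
S_i=\sum_a\cM_{ia}X_a+\Xi_i .
\]
The law of $(X,Y)$ must not depend on $\cM$. Because both factors of our product are the same matrix, we let the noise depend on $\cM$ in the form
\begin{equation}\label{eq:noiseform}
\Xi=\xi_0+\sum_{j=1}^vg_j(\xi_j),\qquad Y'=(y_0,\dots,y_v).
\end{equation}
The pairs $(\xi_j,y_j)$ are independent, with laws that do not depend on $\cM$. For $j\ge1$, the variable $\xi_j$ takes at most $2^{d/r}$ values, and the map $g_j$ depends on $\cM$ only through its $j$th row. Bold letters below denote the collections of all copies.

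\begin{theorem}\label{th:sparse}
In this setting, for every $\varepsilon>0$ and for large $m$, w.h.p.,
\begin{equation}\label{eq:sparse}
H(\mathbf S\mid\mathbf Y,\mathbf Y')\ge\min_{V\subseteq\F^d}\bigl\{uH(X\bmod V\mid Y)+vH(\Xi\bmod V\mid Y')+v\dim V\bigr\}-\varepsilon nd .
\end{equation}
The length $d$ and the laws may vary with $n$. The required $m$ depends only on $\alpha$ and $\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:sparse}. To evaluate the minimum, we show in Appendix~\ref{app:even} that the entropy of a noisy classical syndrome is spread evenly over all quotients of $\F^r$.

\begin{lemma}\label{lem:even}
Let $a\in\F^n$ and $f\in\F^r$ be independent. Suppose each consists of i.i.d.\ bits with side information, of fixed laws with conditional entropies $h_1,h_2>0$, respectively. Denote all the side information by $Y'$, and suppose $\eta=h_1/\alpha+h_2<1$. For every $\varepsilon>0$ and for large $m$, w.h.p., all subspaces $V\subseteq\F^r$ satisfy
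\[
H\bigl((\cH a+f)\bmod V\mid Y'\bigr)\ge\eta\codim V-\varepsilon n .
\]
\end{lemma}

\begin{corollary}\label{cor:entropy}
Let the entries of $\mathbf e$ and $\mathbf f$ be independent bits with side information, with the laws of Lemma~\ref{lem:even}, and suppose $h_1<\rho(1-h_2)$. For every $\varepsilon>0$ and for large $m$, w.h.p., the entropy of $(\mathbf e,\mathbf f)$ given $\sigma(\mathbf e)+\mathbf f$ and the side information is at most $\varepsilon N$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:sparse} with $\cM=\cH^T$ and $d=r$. The inputs are the columns of $B$, and the noise symbols are the columns of $\cH A+\mathbf f$. They have the form (\ref{eq:noiseform}), with $\xi_j$ the $j$th entry of a column of $A$. The hypothesis says that $\alpha h_1+\eta<1$. By Eq.~(\ref{eq:infoset}) and Lemma~\ref{lem:even}, the minimum in Eq.~(\ref{eq:sparse}) is at least
\[
n\min_V\{(\alpha h_1+\eta)\codim V+\dim V\}=nr(\alpha h_1+\eta)=Nh_1+rnh_2,
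\]
up to an arbitrarily small multiple of $n^2$. This is the whole conditional entropy of $(\mathbf e,\mathbf f)$.
\end{proof}

\subsection{Lower bound for the decodable region}

A small entropy per qubit does not yet exclude logical errors, whose weight can be of order $\sqrt N$. We must also control the errors left over from earlier rounds.

Call the qubits and the checks \emph{sites}. Two qubits are adjacent if they share a check, and a check is adjacent to its qubits. This graph has degree at most $2m^2$. A \emph{defect} is a word $\mathbf c=(\mathbf e,\sigma(\mathbf e))$ on the sites. Each connected component of a defect is a defect. A set is \emph{anchored} at $\mathcal A$ if each of its components meets $\mathcal A$.

Given the noise of one round, let $L_i=\pm\lambda_p$ on qubits and $L_i=\pm\lambda_q$ on checks, with the minus sign where an error occurred. The energy cost of a defect is $L(\mathbf c)=\sum_{i\in\mathbf c}L_i$. The next lemma says that below the curve (\ref{eq:curve}), defects have a positive tension on every scale.

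\begin{lemma}\label{lem:tension}
Suppose $h(p)<\rho[1-h(q)]$. There is $\kappa>0$ such that for large $m$, w.h.p., the following holds for every set of sites $\mathcal A$ and every positive integer $w\ge|\mathcal A|/m$. The probability that some defect of weight $w$ anchored at $\mathcal A$ has $L(\mathbf c)\le\kappa w$ is at most $e^{-\kappa w}$.
\end{lemma}

We also need a form of confinement~\cite{LTZ,Quintavalle} whose constant improves with the degree.

\begin{lemma}\label{lem:reduce}
There is a constant $C$ such that for large $m$, w.h.p., whenever a defect $(\mathbf e,\sigma(\mathbf e))$ has weight $w\le n/m^3$, the error $\mathbf e$ is equivalent to one of weight at most $Cw/m$. In particular, errors with zero syndrome and weight at most $n/m^3$ are trivial.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:tension} and~\ref{app:expansion}, respectively. In Appendix~\ref{app:lower} we use them to show that the residual error stays local stochastic, with a rate exponentially small in $m$. This gives Theorem~\ref{th:main}(a).

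\subsection{Upper bound for the decodable region}

Above the curve (\ref{eq:curve}), the measurement record becomes almost independent of the accumulated error.

\begin{theorem}\label{th:forget}
Suppose $p,q\in(0,1/2)$ and $h(p)>\rho[1-h(q)]$. For every $\varepsilon>0$ there is $T$ such that for large $m$, w.h.p.,
\[
H(\mathbf x_T\mid\mathbf y_1,\dots,\mathbf y_{T-1})\ge(1-\varepsilon)N .
\]
\end{theorem}

The final syndrome and the choice of a stabilizer account for at most $2\rho N$ of these bits, so nearly $RN$ bits of logical uncertainty remain. In the language of Ref.~\cite{KPDP}, the homological difference per qubit is then at least $(R-\varepsilon)\ln2$. Appendix~\ref{app:upper} proves Theorem~\ref{th:forget} and deduces Theorem~\ref{th:main}(b).

\section{Conclusion}\label{sec:conclusion}

We have found the large-degree limit of the phenomenological threshold of random hypergraph-product codes at every rational value of $\alpha$. In this limit the best decoder with access to the full record has the same threshold as a single-shot decoder.

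The result has several restrictions. We use the uniform biregular ensemble rather than the layered ensemble of Gallager used in Ref.~\cite{KPDP}. The degree must be large, so nothing follows for the $(3,4)$ family itself. The measurement error rate does not grow with the generator weight, as it would in a circuit-level model. The upper bound concerns these codes with each generator measured once per round, not arbitrary codes or schedules. Finally, we give no efficient way to perform the energy minimization. It remains open how quickly the threshold approaches Eq.~(\ref{eq:curve}) as the degree grows.

\appendix

\section{Proof of Theorem~\ref{th:sparse}}\label{app:sparse}

We work in the configuration model. Let $\beta=v/u$ and $D_X(V)=H(X\mid X\bmod V,Y)$, and define $D_\Xi(V)$ likewise. Put
\[
\Phi=d^{-1}\,\E\max_V\{D_X(V)+\beta D_\Xi(V)-\beta\dim V\}\in[0,1].
\]
We have
\[
H(\mathbf S\mid\mathbf Y,\mathbf Y')=uH(X\mid Y)+vH(\Xi\mid Y')-H(\mathbf X\mid\mathbf S,\mathbf Y,\mathbf Y').
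\]
Thus Eq.~(\ref{eq:sparse}) holds in expectation if, for large $m$ and then large $n$,
\begin{equation}\label{eq:goal}
\E H(\mathbf X\mid\mathbf S,\mathbf Y,\mathbf Y')\le(\Phi+\varepsilon)ud .
\end{equation}
Switching two edges alters two outputs and two of the maps $g_j$, and so changes each side of Eq.~(\ref{eq:sparse}) by $O(d)$. By Azuma's inequality for a random matching~\cite{Wormald}, both sides are w.h.p.\ within $o(nd)$ of their means. It therefore suffices to prove Eq.~(\ref{eq:goal}).

\emph{Near independence.} Number the inputs and the outputs in independent uniformly random orders. From now on, entropies are conditioned on $\cM$ and these orders, and averaged over them. Let $F(s,i)$ be the entropy of $X_1,\dots,X_s$ given the other inputs, all $Y_a$, and the pairs $(S_j,Y_j')$ with $j\le i$.

We use two modifications of this system. Fix a small $\tau>0$ and call the last $\lceil\tau v\rceil$ outputs \emph{reserved}. In the \emph{reduced} system, marked by a superscript $0$, we reveal in every noise symbol the $\xi_j$ with $j$ reserved, and subtract their contributions. Up to the first reserved output, the law of this system depends only on the unreserved part $\cM^0$ of the matching, and
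\[
0\le F-F^0=O(\tau ud).
\]
In the \emph{cavity} version of either system we omit $Y_1$ and the outputs adjacent to input $1$. This changes $F$ or $F^0$ by $O(md)$.

The difference $F(s,i)-F(s-1,i)$ is the conditional entropy of one input. The difference $F(s,i)-F(s,i+1)$ is the information in one new output. Both lie in $[0,d]$. By exchangeability, and because conditioning reduces entropy, all four functions are convex in $s\ge1$. For the same reason, $F$ and its cavity version are convex in $i$.

Keep $m$ fixed. Pass to a subsequence on which $\Phi$ converges, and on which $F(xu,yv)/(ud)$ and $F^0(xu,yv)/(ud)$ converge uniformly to Lipschitz functions $f$ and $f^0$. The cavity versions have the same limits. Fix a point with $\tau<x<1$ and $0<y<1-\tau$ where both limits are differentiable, and put $s=\lfloor xu\rfloor$ and $i=\lfloor yv\rfloor$. Let $\cG$ be the conditioning data of the reduced system, and $\cG'$ that of its cavity version.

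Increments of convex functions converge to the derivative of their limit. Hence any fixed number $k$ of inputs among $2,\dots,s$ have joint entropy
\[
kd\,\partial_xf^0+o(d)
\]
given $\cG$ or given $\cG'$. For $\cG$, input $1$ may be included. The sum of the individual entropies thus exceeds the joint entropy by only $o(d)$. We call this \emph{near independence}.

\emph{A subspace.} Let $\varphi(k)$ and $\psi(k)$ be the entropies of the sum of $k$ such inputs, given $\cG'$ and $\cG$, respectively. They lie in $[0,d]$ and are nondecreasing up to $o(d)$. Fix an integer $J$ and put $\delta=2/J$. By telescoping, and after passing to a further subsequence, some $k\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
\[
\varphi(2k)-\varphi(k)\le\delta d+o(d),\qquad\psi(2k)-\psi(k)\le\delta d+o(d).
\]
Let $Z,Z',Z''$ be the sums over three disjoint $k$-sets in $\{2,\dots,s\}$, and let $W=Z+Z'$. Applying Eq.~(\ref{eq:pfr}) conditionally on $\cG'$ gives a subspace $V=V(\cG',W)$ with
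\[
H(Z\bmod V\mid\cG',W)=O(\delta d),\qquad\varphi(k)\ge\E\dim V-O(\delta d).
\]
For any random vectors $P,Q$ and a fixed subspace $V$,
\begin{equation}\label{eq:transfer}
H(Q\bmod V)\le H(P+Q)-H(P\mid Q)+2H(P\bmod V).
\end{equation}
Indeed, the coset of $P+Q$ has entropy at least $H(Q\bmod V)-H(P\bmod V)$. Given that coset, $P+Q$ has entropy at least $H(P\mid Q,P\bmod V)\ge H(P\mid Q)-H(P\bmod V)$.

Apply Eq.~(\ref{eq:transfer}) to $P=Z$ and $Q=Z''$, given $(\cG',W)$. The first term on the right is at most $\varphi(2k)$. By near independence,
\[
H(Z\mid Z'',\cG',W)\ge2\varphi(k)-\varphi(2k)-o(d).
\]
Near independence also gives $H(Z''\mid\cG',W)\ge\varphi(k)-o(d)$. Therefore
\begin{equation}\label{eq:fresh}
H(Z''\bmod V\mid\cG',W)=O(\delta d),\qquad H(Z''\mid\cG',W)\ge\E\dim V-O(\delta d).
\end{equation}

\emph{One input.} Next apply Eq.~(\ref{eq:transfer}) to $P=Z''$ and $Q=X_1$, given $(\cG,W)$, which determines $V$. This yields
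\[
H(X_1\bmod V\mid\cG,W)\le\psi(k+1)-\psi(k)+O(\delta d)=O(\delta d).
\]
The pair $(X_1,Y_1)$ is independent of $(\cG',W)$, and hence of $V$. Thus
\begin{equation}\label{eq:input}
d\,\partial_xf^0=H(X_1\mid\cG,W)+o(d)\le\E D_X(V)+O(\delta d).
\end{equation}

\emph{One output.} Consider the last output, which is reserved. Given $\cM^0$, its sockets are matched uniformly to the free input sockets, independently of the reduced system. The number of free sockets at an input is hypergeometric, with mean of order $\tau m$ and variance at most the mean.

Write $o_m(1)$ for a quantity that tends to zero as $m\to\infty$ with $J,\tau$ fixed, uniformly in $x$, $y$, $d$, and the laws. With probability $1-o_m(1)$, this output has at least $k$ neighbors among $2,\dots,s$. The first $k$ of them form a tuple whose law given $\cM^0$ is, on average, within total variation $o_m(1)$ of uniform. Their sum $Z^*$ therefore satisfies Eq.~(\ref{eq:fresh}), with an additional error $o_m(1)d$.

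The tuple of all neighbors has a density, relative to the uniform law, that is bounded as $n\to\infty$. Near independence thus applies to it, and
\[
I(Z^*;\text{the other neighbors}\mid\cG',W)=o(d).
\]
Repeated neighbors, or overlaps with input $1$ or the inputs of $W$, have probability $o(1)$.

For independent $P,Q$, splitting $P+Q$ into its coset and the rest gives
\[
H(P+Q)\ge H(Q\bmod V)+H(P)-H(P\bmod V).
\]
Use this with $P=Z^*$ and $Q=\Xi_v^0$, given $(\cG',W,Y_v')$. Conditioning on the other neighbors costs only $o(d)$, so
\[
H(S_v^0\mid\cG',Y_v')-H(\Xi^0\mid Y')\ge\E[\dim V-D_{\Xi^0}(V)]-[O(\delta)+o_m(1)]\,d .
\]
Revealing the reserved $\xi_j$ can only lower the entropy of the output, and it lowers that of the noise by $O(\tau d)$. Also $D_{\Xi^0}\le D_\Xi$. The information in a new output of the unreduced cavity system is therefore bounded below by the same expression, with $D_\Xi$ in place of $D_{\Xi^0}$ and a further error $O(\tau d)$. By convexity in $i$, this information divided by $d$ converges to $-\beta^{-1}\partial_yf$. Together with Eq.~(\ref{eq:input}), this gives
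\[
\partial_xf^0+\partial_yf\le\lim\Phi+O(\delta+\tau)+o_m(1)
\]
almost everywhere in the stated region.

\emph{Integration.} Average this inequality over shifts of $x$ in $[0,\sqrt\tau]$. Since $|f-f^0|=O(\tau)$, we may then replace $f^0$ by $f$ at a cost $O(\sqrt\tau)$. Integrate along a generic line parallel and close to the diagonal. The Lipschitz bound and $f(0,y)=0$ give
\[
f(1,1)\le\lim\Phi+O(\delta+\sqrt\tau)+o_m(1).
\]
Choose $\delta$ and $\tau$ small, and then $m$ large. Every subsequence has a further subsequence of the kind used above, so Eq.~(\ref{eq:goal}) follows. \qed

\section{Proof of Lemma~\ref{lem:even}}\label{app:even}

Side information is included in all entropies here. Fix a large $Q=2^j$, and write $o_Q(1)$ for errors that vanish as $Q\to\infty$. Consecutive Reed--Muller rates differ by $o_Q(1)$. We can thus choose a Reed--Muller code $\mathcal C$ of length $Q$ and codimension $d=\eta'Q$, with $\eta\le\eta'\le\eta+o_Q(1)$. Let $P$ be its $d\times Q$ parity-check matrix.

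Stack $Q$ independent copies of $\cH a+f$ as the rows of a $Q\times r$ matrix, and multiply on the left by $P$. Call the result $\mathbf S$. For any $V\subseteq\F^r$, the cosets of the $Q$ copies determine the cosets of the $d$ rows of $\mathbf S$. Hence
\begin{equation}\label{eq:testupper}
H(\mathbf S)\le Q\,H\bigl((\cH a+f)\bmod V\bigr)+d\dim V .
\end{equation}

Now read $\mathbf S$ by columns. It has the form of Theorem~\ref{th:sparse} with $\cM=\cH$, $X=Pa'$, and $\Xi=Pf'$. Here $a',f'\in\F^Q$ consist of i.i.d.\ bits with the two given laws. For large $m$, w.h.p., $H(\mathbf S)$ is therefore at least the minimum of
\[
\Psi(\mathcal W)=nH(a'\bmod\mathcal W)+rH(f'\bmod\mathcal W)+r\dim(\mathcal W/\mathcal C)
\]
over subspaces $\mathcal C\subseteq\mathcal W\subseteq\F^Q$, up to an arbitrarily small multiple of $nQ$.

The function $\Psi$ is submodular on the lattice of subspaces, so the sum of two minimizers is a minimizer. It is also invariant under the affine group. The largest minimizer is thus invariant, and is a Reed--Muller code. Write its codimension as $\theta Q$, where $0\le\theta\le\eta'$.

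The quantity $H(a'\mid a'\bmod\mathcal W)$ is the conditional entropy of a uniform word of $\mathcal W$ sent over a symmetric channel of capacity $1-h_1$. By Ref.~\cite{RP}, it is $o(Q)$ for a Reed--Muller code whose rate is slightly below capacity. It does not increase on passing to a subcode, and it increases by at most one for each added dimension. Since Reed--Muller codes are nested,
\[
H(a'\bmod\mathcal W)\ge Q\min(\theta,h_1)-o(Q),
\]
and similarly for $f'$. Thus
\[
\Psi(\mathcal W)/Q\ge n\min(\theta,h_1)+r\min(\theta,h_2)+r(\eta'-\theta)-o_Q(1)n .
\]
The main term is concave in $\theta$. It equals $r\eta'$ at $\theta=0$ and $nh_1+rh_2=r\eta$ at $\theta=\eta'$, so it is at least $r\eta$. Comparison with Eq.~(\ref{eq:testupper}) proves the lemma for all $V$ at once. \qed

\section{Expansion and proof of Lemma~\ref{lem:reduce}}\label{app:expansion}

The following properties are standard, but we need constants that do not depend on $m$.

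\begin{lemma}\label{lem:expand}
There is $c_0>0$ such that for large $m$, w.h.p., the following hold for both $\cM=\cH$ and $\cM=\cH^T$. Here $k$ is the column weight of $\cM$.

(i) Any $s\le n/m^2$ columns meet at least $3ks/4$ rows.

(ii) $|\cM x|\ge c_0\min(m|x|,n)$ whenever $|x|\le c_0n$.

(iii) Two columns share at most two rows.
\end{lemma}

\begin{proof}
Fix $s$ of the $u$ columns, put $\omega=s/u$, and expose their sockets in turn. Each lands in a row already hit with probability at most $2m\omega$. For $s\le n/m^2$, the chance of $ks/4$ such repeats is at most
\[
(32m\omega)^{ks/4}\le\omega^{ks/12}.
\]
There are at most $(e/\omega)^s$ sets, and summing over $s$ proves (i). At least $ks/2$ rows are then hit exactly once, which gives (ii) in this range.

For larger $s=|x|$, mark the row sockets independently with probability $\omega$. Conditioned on exactly $ks$ marks, an event of probability at least $1/(ku+1)$, this is the law of the sockets matched to $x$. Before conditioning, the rows have odd parity independently, and the expected number of odd rows is at least $\frac\alpha4\min(ms,n)$. By Chernoff's bound, fewer than half this number are odd with probability at most $\exp[-\alpha\min(ms,n)/32]$. The number of words is at most $\exp[s\ln(en/s)]$. For small $c_0$ and large $m$, its exponent is less than half the Chernoff exponent throughout $n/m^2\le s\le c_0n$. This proves (ii).

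The expected number of violations of (iii) tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\mathbf e=(A,B)$ and $S=\sigma(\mathbf e)$, and denote rows by subscripts. The function
\[
\|x\|=\min_{\mu\in\F^r}\bigl(|x+\mu\cH|+|\mu|\bigr)
\]
on $\F^n$ satisfies the triangle inequality. Write $a\sim i$ when $\cH_{ia}=1$. Since $\sum_{a\sim i}A_a=S_i+B_i\cH$,
\[
2\max_{a\sim i}\|A_a\|-\sum_{a\sim i}\|A_a\|\le|S_i|+|B_i| .
\]
Applying Lemma~\ref{lem:expand}(i) to each level set of $\|A_a\|$ gives $\sum_i\max_{a\sim i}\|A_a\|\ge\frac34\ell\sum_a\|A_a\|$. Summing the displayed inequality over $i$ thus gives $\sum_a\|A_a\|\le2w/\ell$.

Hence there is $M$ such that $A'=A+M\cH$ satisfies $|A'|+|M|\le2w/\ell$. Put $B'=B+\cH M$. Then $|B'|\le3w$, and $|B'\cH|=|S+\cH A'|\le3w$. Lemma~\ref{lem:expand}(ii), applied to each row of $B'$, gives $|B'|\le3w/(c_0m)$. This proves the first statement. When $S=0$, iterating it reduces the weight to zero.
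\end{proof}

\section{Proof of Lemma~\ref{lem:tension}}\label{app:tension}

\emph{Heavy words.} Suppose each noise bit is independently \emph{erased} with probability $\theta$. This means that it is replaced by a uniform bit and flagged, and its $L_i$ is set to zero. For a linear code $\mathcal C$, let $D_\theta(\mathcal C)$ be the entropy of this noise given the flags and its coset modulo $\mathcal C$. By Bayes' rule,
\[
D_\theta(\mathcal C)=\E\log_2\sum_{\mathbf c\in\mathcal C}e^{-L(\mathbf c)} .
\]

\begin{lemma}\label{lem:far}
Given $p,q$ and $\theta,\delta\in(0,1)$, there are $\varepsilon,\gamma,s_0>0$ with the following property. Let $\mathcal C$ be a linear code on $\nu\ge1/\varepsilon$ sites, each with noise rate $p$ or $q$, and suppose $D_\theta(\mathcal C)\le\varepsilon\nu$. Let $\mathcal K$ be a set of words of weight at least $\delta\nu$ in one coset of $\mathcal C$. Without erasures, $\mathcal Z=\sum_{\mathbf c\in\mathcal K}e^{-L(\mathbf c)}$ satisfies $\E\mathcal Z^s\le e^{-s\gamma\nu}$ for $0<s\le s_0$.
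\end{lemma}

\begin{proof}
We may assume $\mathcal K$ is nonempty. Let $\Lambda=\max(\lambda_p,\lambda_q)$, and let $g(\theta')$ be the mean of $\ln\mathcal Z$ at erasure probability $\theta'$. Adjoining a coset to $\mathcal C$ adds at most one bit of entropy, so $g(\theta)\le2\varepsilon\nu$.

Let $\pi_i$ be the fraction of $\mathcal Z$ due to words containing $i$, computed with $L_i=0$. Then
\[
g'=\sum_i\E\chi_i(\pi_i),\qquad\chi_i(\pi)=-\E\ln(1-\pi+\pi e^{-L_i}),
\]
where the inner mean is over an unerased $L_i$. Since $\E e^{-L_i}=1$, we have $\chi_i(0)=\chi_i'(0)=0$. Also $\chi_i''$ is bounded below on $[0,1]$ by a positive constant.

The actual fraction due to words containing $i$ is at most $e^\Lambda\pi_i$, and these fractions sum to at least $\delta\nu$. By Cauchy--Schwarz, $g'\ge c\delta^2\nu$. Hence $g(0)\le-c\theta\delta^2\nu/2$ for small $\varepsilon$.

Changing one $L_i$ changes $\ln\mathcal Z$ by at most $2\Lambda$. The bounded-differences inequality gives $\E\mathcal Z^s\le\exp[sg(0)+s^2\Lambda^2\nu/2]$, and the claim follows.
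\end{proof}

Fix $\theta>0$ so small that the erased noise still satisfies the hypothesis of Corollary~\ref{cor:entropy}. The code of all defects then has $D_\theta\le\varepsilon N$, for any $\varepsilon>0$ and large $m$, w.h.p. Conditioning on $B$ leaves $n$ independent copies of the column code $\{(a,\cH a)\}$. Conditioning on $A$ leaves $r$ copies of the row code $\{(b,b\cH)\}$. Both of these codes therefore have $D_\theta=O(\varepsilon n)$, and Lemma~\ref{lem:far} applies to all three codes.

For any fixed $\delta>0$, Lemma~\ref{lem:far} and Markov's inequality prove Lemma~\ref{lem:tension} for $w>\delta n^2$, with some $\kappa>0$. It remains to treat $w\le\delta n^2$, where we may choose $\delta$ as small as we like.

\emph{Containers.} We use a standard counting bound. Consider the sets $\Sigma$ of at most $k$ sites, $k\ge1$, in which every site can be reached from $\mathcal A$ through $\Sigma$ by steps of length at most $j$. Exploring outward from $\mathcal A$ determines $\Sigma$ after at most $(|\mathcal A|+k)(2m^2+1)^j$ membership queries, of which at most $k$ succeed. The number of such sets is thus at most
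\begin{equation}\label{eq:explore}
\bigl[e\,(|\mathcal A|/k+1)(2m^2+1)^j\bigr]^k .
\end{equation}

Each check of a qubit in a defect either belongs to the defect or contains another of its qubits. By Lemma~\ref{lem:expand}(iii), the qubit has at least $\ell/2$ neighbors in the defect. As in the method of Sapozhenko~\cite{Sapozhenko}, choose a maximal set $\Sigma$ of its qubits at mutual distance at least three within the defect. Then $|\Sigma|\le2w/\ell$, and the defect lies within distance three of $\Sigma$. Equation (\ref{eq:explore}) applies with $j=7$. Thus each anchored defect of weight $w$ lies in one of $\exp[O(w\ln m/m)]$ sets $\Gamma$ of size at most $m^6w$.

Put
\[
z=\max\{(w/n^2)^{1/5},\,m^{-1/4}\},
\]
which is small when $\delta$ is small and $m$ is large. If the first term is the larger, we instead take $\Gamma$ to be the set of all sites. In either case $|\Gamma|\le z^{-24}w$, and there are at most $e^{zw}$ containers.

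\emph{Skeletons.} Write a defect as $(A,B,S)$. Call a column of $A$ or a row of $B$ \emph{heavy} if its weight exceeds $z^2n$, and \emph{light} otherwise. Let $J$ index the heavy columns and $I$ the heavy rows. Then
\[
|I|,|J|\le w/(z^2n),\qquad|I||J|\le zw .
\]
The \emph{skeleton} of the defect is $(A^\circ,B^\circ,I,J)$, where $A^\circ,B^\circ$ are obtained by setting the heavy lines to zero. We claim that the number of skeletons is at most
\begin{equation}\label{eq:skeletons}
\exp[O(z\ln(1/z))\,w].
\end{equation}

Fix $\Gamma$. Select rows $I_0\subseteq[r]$ and columns $J_0\subseteq[n]$ independently, each with probability $z$. Record the ones of $B$ and $S$ in the rows $I_0$, and those of $A$ and $S$ in the columns $J_0$. On average at most $2zw$ ones are recorded. The record determines $\cH A$ on the rows $I_0$, and $B\cH$ on the columns $J_0$.

Let $\Gamma_j$ be the part of $\Gamma$ in column $j$ of $A$. Two light candidates for this column differ by a word $x\subseteq\Gamma_j$ with $|x|\le2z^2n$ and with $\cH x$ vanishing on $I_0$. Let $K_j\ge1$ count such words. Lemma~\ref{lem:expand}(ii) gives
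\[
\E K_j\le\sum_xe^{-zc_0\min(m|x|,n)}\le(1+e^{-c_0zm})^{|\Gamma_j|}+e^{-c_0zn/2},
\]
where the sum is over all $x\subseteq\Gamma_j$ of weight at most $2z^2n$. The same bound holds for the rows of $B$. The product $K$ of all these counts thus satisfies
\[
\E\ln K\le|\Gamma|e^{-c_0zm}+2ne^{-c_0zn/2}\le zw
\]
for large $m$ and $n$.

Choose one defect in $\Gamma$ for each skeleton that occurs there. By Markov's inequality and averaging, some $(I_0,J_0)$ has $\ln K\le4zw$ and records at most $8zw$ ones for at least half of these defects. There are $\exp[O(z\ln(1/z))w]$ such records. There are $\exp[O(w\ln n/(z^2n))]$ choices of $I$ and $J$. Given these, there are at most $K$ choices of the light lines. This proves Eq.~(\ref{eq:skeletons}).

\emph{Summing over heavy lines.} Fix a skeleton and put $S^\circ=\cH A^\circ+B^\circ\cH$. Outside the rows $I$ and the columns $J$, we have $S=S^\circ$. This part of $S$, together with $A^\circ$ and $B^\circ$, forms a fixed word.

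To a heavy column $a$ with index $j$, assign the word $(a,\cH a+S^\circ_{\cdot j})$. To a heavy row $b$ with index $i$, assign $(b,b\cH+S^\circ_{i\cdot})$. These words range over cosets of the column and row codes, and they agree with the def\-ect outside the block $I\times J$. Give the row words independent copies of the $L_i$ on this block.

Let $\tilde L(\mathbf c)=L(\mathbf c)-\kappa_1|\mathbf c|$, with a small $\kappa_1>0$. Since $|I||J|\le zw$, the sum over defects with this skeleton satisfies
\begin{equation}\label{eq:factor}
\sum_{\mathbf c}e^{-\tilde L(\mathbf c)}\le e^{O(zw)}\,e^{-\tilde L(\text{fixed word})}\prod_{\text{heavy lines}}\mathcal Z_{\rm line}.
\end{equation}
The random factors are independent. Each $\mathcal Z_{\rm line}$ sums $e^{-\tilde L}$ over the words of a coset whose qubit part has weight above $z^2n$.

We choose $s\in(0,1/2]$ and then $\kappa_1$, independently of $m$ and $\delta$, so that each random factor has $s$th moment at most one. For a single site $\E e^{-sL_i}<1$, so $\E e^{-s(L_i-\kappa_1)}\le e^{-c}$ for small $\kappa_1$. This handles the fixed word. In $\mathcal Z_{\rm line}$, the words of weight at least $c_0n/2$ have an exponentially small $s$th moment, by Lemma~\ref{lem:far}, if $s$ and $\kappa_1$ are small.

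By Lemma~\ref{lem:expand}(ii), the qubit parts of any two remaining words differ in fewer than $n/m$ places. There are thus $\exp[O(n\ln m/m)]$ such words. Each has weight above $z^2n\ge n/\sqrt m$, so each has $s$th moment at most $e^{-cn/\sqrt m}$. By subadditivity of $x\mapsto x^s$, we get $\E\mathcal Z_{\rm line}^s\le1$ for large $m$ and $n$.

Summing Eq.~(\ref{eq:factor}) over skeletons now gives
\[
\E\Bigl(\sum_{\mathbf c}e^{-\tilde L(\mathbf c)}\Bigr)^s\le\exp[O(z\ln(1/z))\,w],
\]
where $\mathbf c$ ranges over all anchored defects of weight $w$. A defect with $L(\mathbf c)\le\kappa_1w/2$ makes this sum at least $e^{\kappa_1w/2}$. For small $\delta$ and large $m$, that event has probability at most $e^{-s\kappa_1w/4}$. This completes the proof. \qed

\section{Proof of Theorem~\ref{th:main}(a)}\label{app:lower}

Fix $\cH$ for which Lemmas~\ref{lem:tension} and~\ref{lem:reduce} hold. Following the usual approach to single-shot correction~\cite{Bombin,FGL}, we track a representative $\mathbf r_t$ of the residual error, starting from $\mathbf r_0=0$.

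In round $t$, run the decoder on $\sigma(\mathbf r_{t-1}+\mathbf e_t)+\mathbf f_t$. The word
\[
\mathbf c=(\mathbf r_{t-1}+\mathbf e_t+\hat{\mathbf e},\ \mathbf f_t+\hat{\mathbf f})
\]
is a defect. If one of its components has weight above $n/m^3$, declare an \emph{overflow} and set $\mathbf r_t=0$. Otherwise, replace the qubit part of each component $\mathbf c_k$ by an equivalent error $\mathbf g_k$ of minimum weight, and put $\mathbf r_t=\sum_k\mathbf g_k$. Until the first overflow, $\mathbf r_t$ is equivalent to the true residual error.

We prove by induction on $t$ that every set $\mathcal F$ of qubits satisfies
\begin{equation}\label{eq:stochastic}
\Pr(\mathcal F\subseteq\mathbf r_t)\le\vartheta^{|\mathcal F|},\qquad\vartheta=e^{-\kappa m/(2C)} .
\end{equation}

Let $\mathbf c'$ be a union of components of $\mathbf c$, of weight $w$. Adding it to $(\hat{\mathbf e},\hat{\mathbf f})$ preserves the constraint and cannot lower the energy. Therefore
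\[
L(\mathbf c')\le2\lambda_p|\mathbf c'\cap\mathbf r_{t-1}| .
\]
Either $L(\mathbf c')\le\kappa w$, or $|\mathbf c'\cap\mathbf r_{t-1}|\ge\zeta w$ with $\zeta=\kappa/(2\lambda_p)$.

Fix $\mathcal A$ with $|\mathcal A|\le mw$. By Eq.~(\ref{eq:explore}), at most $m^{4w}$ sets of $w$ sites are anchored at $\mathcal A$. By the induction hypothesis, the probability that any of them has such an overlap is at most $m^{4w}2^w\vartheta^{\zeta w}$. For large $m$ this is at most $e^{-\kappa w}$. With Lemma~\ref{lem:tension}, we obtain
\begin{equation}\label{eq:clusters}
\Pr(\text{some union of components of $\mathbf c$ has weight $w$ and is anchored at }\mathcal A)\le2e^{-\kappa w}.
\end{equation}
Taking $\mathcal A$ to be a single site and summing over sites and weights, we find that an overflow has probability at most $e^{-c_m\sqrt N}$ per round.

Now suppose a nonempty $\mathcal F$ is contained in $\mathbf r_t$. Let $\mathbf c'$ be the union of the $\mathbf c_k$ for which $\mathbf g_k$ meets $\mathcal F$, and let $w=|\mathbf c'|$. Let $\mathcal F'$ be the union of those connected pieces of these $\mathbf g_k$ that meet $\mathcal F$. Lemma~\ref{lem:reduce} gives
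\[
|\mathcal F|\le|\mathcal F'|\le Cw/m .
\]
The set $\mathcal F'$ is anchored at $\mathcal F$, so Eq.~(\ref{eq:explore}) leaves $\exp[O(w\ln m/m)]$ choices for it.

Each connected piece of $\mathbf g_k$ has nonzero syndrome, since otherwise it would be trivial and could be removed. That syndrome is part of $\mathbf c_k$. Hence $\mathbf c'$ is anchored at the set of checks adjacent to $\mathcal F'$, which has size at most $Cw\le mw$. Equation (\ref{eq:clusters}) gives, for large $m$,
\[
\Pr(\mathcal F\subseteq\mathbf r_t)\le\sum_{w\ge m|\mathcal F|/C}2e^{-\kappa w+O(w\ln m/m)}\le\vartheta^{|\mathcal F|}.
\]
This closes the induction.

Finally, suppose the minimum-weight correction after the exact measurement fails. Its sum with $\mathbf r_T$ has a nontrivial component with zero syndrome. This component has weight $w>n/m^3$, and at least half of it lies in $\mathbf r_T$. By Eqs.~(\ref{eq:explore}) and (\ref{eq:stochastic}), the probability of this is at most
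\[
N\sum_{w>n/m^3}m^{4w}2^w\vartheta^{w/2}\le e^{-c_m\sqrt N},
\]
after decreasing $c_m$ if necessary. A union bound over the rounds and the two error types completes the proof. \qed

\section{Proofs of Theorems~\ref{th:forget} and~\ref{th:main}(b)}\label{app:upper}

\emph{Parameters.} A larger $p$ can be obtained by adding independent noise, and conditioning on that noise only lowers the entropy in Theorem~\ref{th:forget}. We may therefore take $p$ close enough to the curve (\ref{eq:curve}) that $h(p)/\alpha+h(q)<1$.

Consider the errors of one qubit in successive rounds. The entropy of one of them, given the sum of $j$ that include it, increases to $h(p)$ with $j$. Choose $j_0$ so that for $j\ge j_0$ this entropy is at least a number $h'$ with
\[
\alpha h'+h'/\alpha+h(q)=1+\gamma,\qquad\gamma>0 .
\]
For a large integer $\lambda$, put $K=\lceil\lambda(1+\gamma)/\gamma\rceil$ and $T=Kj_0+1$. Divide the times $1,\dots,T-1$ into $K$ windows of length $j_0$.

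\emph{Reduction to subspaces.} We show that $\mathbf y=(\mathbf y_1,\dots,\mathbf y_{T-1})$ is almost uniform even given $\mathbf x_T$. Apply Theorem~\ref{th:sparse} with $\cM=\cH^T$ and $d=(T-1)r$. An input is the history $X=(b_t)_{t<T}$ of a column of the accumulated $B$ error, with side information $b_T$. A noise symbol is $\Xi=(\cH a_t+f_t)_{t<T}$, where $a_t$ is a column of the accumulated $A$ error, with side information $a_T$. This has the form (\ref{eq:noiseform}), with $\xi_j$ the history of the $j$th entry of $a_t$.

For a subspace $U\subseteq\F^d$, write $\langle U,X\rangle$ for the inner products of $X$ with the elements of $U$. This is equivalent to $X\bmod U^\perp$. Define
\[
\Psi(U)=\alpha H(\langle U,X\rangle\mid b_T)+H(\langle U,\Xi\rangle\mid a_T).
\]
For any $\varepsilon_1>0$ and for large $m$, w.h.p., Theorem~\ref{th:sparse} gives
\begin{equation}\label{eq:bridge}
H(\mathbf y\mid\mathbf x_T)\ge nd-n\max_U[\dim U-\Psi(U)]-\varepsilon_1nd .
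\end{equation}

\emph{Subspaces that vanish on a window.} Suppose $U_0$ vanishes at the times $s+1,\dots,s+j_0$. Reveal the other time slices in the order
\[
1,\dots,s,\ T-1,\ T-2,\dots,s+j_0+1 .
\]
When a slice is revealed, an adjacent slice is already known. The nearest known slice on the other side is at least $j_0$ steps away. Given the known slices, the new qubit values are thus independent bits with side information, of conditional entropy between $h'$ and $h(p)$. At most $T$ different laws occur, and the measurement error of the new slice is independent of what is known.

Let $U_t$ be the projection to slice $t$ of those elements of $U_0$ that are supported on $t$ and the slices revealed before it. Then $\sum_t\dim U_t=\dim U_0$. The chain rule, Eq.~(\ref{eq:infoset}), and Lemma~\ref{lem:even} give, simultaneously for all such $U_0$,
\begin{equation}\label{eq:window}
\Psi(U_0)\ge(1+\gamma)\dim U_0-T\varepsilon_1n .
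\end{equation}

\emph{General subspaces.} Given $U$, choose $U_1\subseteq U$ to maximize $\lambda\dim U_1-|\supp U_1|$. Comparison with the zero subspace gives $|\supp U_1|\le\lambda\dim U_1$. Some window therefore contains at most $(\lambda/K)\dim U_1$ coordinates of this support. The elements of $U_1$ that vanish on that window form a subspace of dimension at least
\[
(1-\lambda/K)\dim U_1\ge\dim U_1/(1+\gamma).
\]
Since $\Psi$ is monotone, Eq.~(\ref{eq:window}) yields $\Psi(U_1)\ge\dim U_1-T\varepsilon_1n$.

Let $\bar U$ be the restriction of $U$ to the coordinates outside $\supp U_1$. By the choice of $U_1$, we have $\dim\bar U=\dim U-\dim U_1$, and each $j$-dimensional subspace of $\bar U$ has support of size at least $\lambda j$. Hence $\dim\bar U\le d/\lambda$, and $\bar U$ has $\lambda$ disjoint information sets. H\"older's inequality over these sets gives
\[
\sum_{u\in\bar U}(1-2q)^{2|u|}\le\bigl[1+(1-2q)^{2\lambda}\bigr]^{\dim\bar U}.
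\]
By Parseval's identity, the left side is $2^{\dim\bar U}$ times the collision probability of $\langle\bar U,f\rangle$, where $f=(f_t)_{t<T}$. Shannon entropy is at least collision entropy, so
\[
H(\langle\bar U,f\rangle)\ge\bigl[1-2(1-2q)^{2\lambda}\bigr]\dim\bar U .
\]
Conditioning on all $a_t$, and on $f$ within $\supp U_1$, shows that $\Psi(U)\ge\Psi(U_1)+H(\langle\bar U,f\rangle)$. Altogether,
\[
\dim U-\Psi(U)\le2(1-2q)^{2\lambda}\,\frac{Kj_0}{\lambda}\,r+T\varepsilon_1n .
\]

The ratio $K/\lambda$ stays bounded as $\lambda$ grows. Choose $\lambda$ large, and then $\varepsilon_1$ small. Since $H(\mathbf y)\le nd$, Eq.~(\ref{eq:bridge}) gives $I(\mathbf y;\mathbf x_T)\le\varepsilon N/2$. For large $T$ we also have $H(\mathbf x_T)\ge(1-\varepsilon/2)N$. This proves Theorem~\ref{th:forget}.

\emph{Failure of every decoder.} Take $\varepsilon=R/3$, and let $T=T_0$ be given by Theorem~\ref{th:forget}. Corrections are known to the decoder and can be subtracted from the outcomes. The outcome $\mathbf y_T$ adds nothing to the exact syndrome. Thus, for each $\mathbf y$, a decoder succeeds on at most $2^{2rn}=2^{(1-R)N}$ values of $\mathbf x_T$: one equivalence class for each final syndrome. A randomized decoder is an average of deterministic ones.

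The quantity $-\log_2\Pr(\mathbf x_T\mid\mathbf y)$ is a function of $O(TN)$ independent noise bits, with mean at least $(1-\varepsilon)N$. Both $\mathbf y$ and $(\mathbf x_T,\mathbf y)$ are linear in these bits. Flipping one bit therefore changes the probability of each by a factor between $e^{-\Lambda}$ and $e^{\Lambda}$, where $\Lambda=\max(\lambda_p,\lambda_q)$. By the bounded-differences inequality,
\[
\Pr(\mathbf x_T\mid\mathbf y)\le2^{-(1-2\varepsilon)N}
\]
except with probability $e^{-c'N}$. The success probability is at most $e^{-c'N}+2^{-RN/3}$.

For $T>T_0$, give the decoder the accumulated error at time $T-T_0$. This can only help it, and it reduces the experiment to one with $T_0$ rounds. \qed

\end{document}
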